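# Operator Aliasing in Navier–Stokes Discovery: Rigidity, Identifiability, and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a single flow identifies the incompressible Navier–Stokes equations among all polynomial partial differential equations (PDEs). On almost every flat torus of dimension two or three, every smooth solution that exists for all later times obeys a dichotomy. Either the velocity is constant along some spatial direction, or every polynomial relation among the space-time derivatives of velocity and pressure is a consequence of the equations. The order and degree of the relation are unrestricted, and the initial data need not be generic, small, or spectrally rich. Hence every nonredundant polynomial library has full rank on every flow without such a symmetry. One space-time window suffices, as does almost every snapshot or point probe. The conditioning is uniform over compact families of such flows. A condition on the torus is necessary, since the dichotomy fails on a dense set of tori.

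**Keywords:** PDE discovery · operator aliasing · identifiability · Navier–Stokes equations · differential algebra

## 1 Introduction

PDE discovery evaluates a library of candidate operators on an observed trajectory and fits their coefficients by regression [2]. The coefficients are determined only if the evaluated operators are linearly independent. If the trajectory satisfies a second equation in the library, different models fit it exactly, and deleting a term has different effects in each.

Katende [1] calls this *operator aliasing*. That paper exhibits two causes, namely narrow excitation and constraints such as incompressibility. Its guarantee for sparse screening followed by counterfactual pruning assumes that the design is well conditioned. This leaves the question of which trajectories of a given nonlinear equation are aliased.

For a linear equation with constant coefficients, every trajectory with finitely many Fourier modes is aliased in a large enough library. A nonlinear equation creates new modes, but their amplitudes are tied together and might satisfy a nonlinear relation of high order. Results about generic data cannot exclude this for a particular experiment.

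This paper answers the question for the unforced Navier–Stokes equations. It makes two contributions.

We first prove a rigidity theorem (Theorem 4.7). Suppose the inner products of a basis of the wave-vector lattice are algebraically independent over $\mathbb Q$. Then a solution that is smooth for all $t>t_0$ satisfies a polynomial PDE that is not a consequence of Navier–Stokes if and only if $\xi\cdot\nabla u\equiv0$ for some constant $\xi\ne0$. Translation symmetry is therefore the only cause of aliasing beyond the equations themselves.

We then derive the design conditions used in discovery. Every library that is independent modulo the equations has full rank on any window, on almost every snapshot, and at almost every probe (Theorem 5.1). The restricted-eigenvalue hypothesis of [1] holds uniformly over compact sets of nonsymmetric data (Theorem 5.2).

The proof linearizes a hypothetical extra relation along the long-time expansion of the flow. Resonances between extreme modes force the linearization to annihilate a circle of complex waves. Each extreme mode reflects annihilated waves into new ones. These reflections eventually reach all waves, which makes the linearization zero.

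### 1.1 Related Work

Scholl, Bacho, Boche and Kutyniok [3] show that uniqueness of a polynomial PDE is equivalent to algebraic independence of the observed derivatives. Their Jacobian test certifies independence of at most $d+1$ functions. He, Zhao and Zhong [4] analyze identification from one trajectory for linear equations. Shumaylov et al. [5] relate discoverability of ordinary differential equations to chaos.

The closest result is the zero–one law of Boullé, Halikias, Otto and Townsend [6]: for an analytic system, either all inputs are degenerate or the degenerate inputs form a null set. They also describe this set for certain polynomial ODEs and elliptic equations. We determine the degenerate set for Navier–Stokes, for all polynomial libraries at once.

In fluid mechanics, flows with noninteracting modes or finitely many modes are classified in [7, 8, 9], with no condition on the lattice. Having finitely many modes is a particular linear differential relation, while we treat all polynomial ones. A finite-dimensional analogue is the absence of invariant algebraic sets, apart from singular points, for generic algebraic foliations [10].

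Several tools come from earlier work. The long-time expansion and the Dirichlet-quotient argument are due to Foias and Saut [11, 12]; see also [13]. Selecting modes by convexity follows [8, 9], and Lemma 3.4 is a form of the two-mode interaction formula in [9]. Linearizing a relation of least degree is classical in differential transcendence [15]. The residue argument of Lemma 4.1 has a precedent in Gasymov's work on one-sided periodic potentials [16]. Nonzero resonant coefficients are also the standard obstruction to integrability [17].

## 2 Navier–Stokes Models and Polynomial Libraries

Let $d\in\{2,3\}$, let $\mathcal L\subset\mathbb R^d$ be a lattice, and let $\mathbb T$ be the flat torus with characters $e^{ik\cdot x}$, $k\in\mathcal L$. The dot product is extended bilinearly to $\mathbb C^d$, and $k^2=k\cdot k$.

We call $\mathcal L$ *generic* if the inner products $g_{ij}$, $i\le j$, of a basis are algebraically independent over $\mathbb Q$. Almost every lattice is generic. The property then holds for any $d$ independent lattice vectors. Inner products of lattice vectors are rational linear forms in the $g_{ij}$, so identities between them can be checked coefficient by coefficient. **Throughout Sections 3–5, $\mathcal L$ is generic.**

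A *flow* is a real smooth solution on $\mathbb T\times(t_0,\infty)$ of
$$
\partial_tu+u\cdot\nabla u+\nabla q=\Delta u,\qquad \nabla\cdot u=0, \tag{2.1}
$$
with $\int_{\mathbb T}q\,dx=0$. Any positive viscosity reduces to this case by rescaling $u$, $q$ and $t$. Every finite-energy two-dimensional datum generates a flow with $t_0=0$. Every three-dimensional Leray–Hopf solution is a flow for some $t_0$. A flow is *symmetric* if $\xi\cdot\nabla u\equiv0$ for some $\xi\in\mathbb R^d\setminus\{0\}$.

We use two standard facts [13, 14]. Flows are real analytic in $(x,t)$. A flow of mean zero decays exponentially in every Sobolev norm.

Let $\mathcal R$ be the ring of complex polynomials in the symbols $\partial_t^j\partial_x^\mu u_i$ and $\partial_t^j\partial_x^\mu q$. Let $\mathcal I$ be the ideal generated by the equations (2.1) and all their derivatives. A *hidden relation* of a flow is an element of $\mathcal R\setminus\mathcal I$ that vanishes on the flow in a nonempty open set. By analyticity it then vanishes everywhere.

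The *free variables* are
$$
\partial_x^\mu u_i\quad(i\ge2\text{ or }\mu_1=0),\qquad \partial_t^j\partial_x^\mu q\quad(\mu_1\le1).
$$

**Lemma 2.1 (Library reduction).** *Every element of $\mathcal R$ is congruent modulo $\mathcal I$ to a polynomial in the free variables.*

*Proof.* Induct on the number $j$ of time derivatives. Incompressibility reduces the velocity symbols with $j=0$. The identity $\Delta q+\sum\partial_iu_l\,\partial_lu_i\in\mathcal I$ reduces pressure symbols with $j$ time derivatives to free ones and to velocity symbols with at most $j$. The momentum equation then reduces velocity symbols with $j+1$. ∎

We will also use the following fact about polynomial vectors $\chi(k)$ over any field:
$$
\chi(k)\parallel k\ \text{ and }\ \chi_1\text{ independent of }k_1\quad\Longrightarrow\quad\chi=0. \tag{2.2}
$$
Indeed, $\chi_1k_2=\chi_2k_1$ shows that $k_1$ divides $\chi_1$. Hence $\chi_1=0$, and then $\chi=0$.

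## 3 Decay Expansions, Extreme Modes, and Linearized Waves

Fix a nonsymmetric flow of mean zero. Write $\Pi_\kappa w=w-\kappa(\kappa\cdot w)/\kappa^2$.

### 3.1 The decay expansion

For an *exponent* $\gamma=(k_\gamma,\lambda_\gamma)\in\mathbb R^d\times\mathbb R$, put
$$
E_\gamma=e^{ik_\gamma\cdot x-\lambda_\gamma t},\qquad D_\gamma=k_\gamma^2-\lambda_\gamma .
$$
Let $e_k=(k,k^2)$, and let $\Sigma_0$ be the set of finite sums of the $e_k$ with $k\in\mathcal L\setminus\{0\}$. Only finitely many elements of $\Sigma_0$ have $\lambda_\gamma$ below a given bound.

**Lemma 3.1 (Foias–Saut expansion [12]).** *As $t\to\infty$, the flow has an asymptotic expansion*
$$
U=\sum_{\gamma\in\Sigma_0}\big(c_\gamma(t),q_\gamma(t)\big)E_\gamma
$$
*to all exponential orders, with coefficients polynomial in $t$. It can be differentiated term by term. The coefficients vanish if $k_\gamma=0$. Otherwise $k_\gamma\cdot c_\gamma=0$ and*
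$$
\Big(\frac{d}{dt}+D_\gamma\Big)c_\gamma=-i\,\Pi_{k_\gamma}N_\gamma,\qquad q_\gamma=-\frac{k_\gamma\cdot N_\gamma}{k_\gamma^2},\qquad N_\gamma=\sum_{\gamma'+\gamma''=\gamma}(c_{\gamma'}\cdot k_{\gamma''})\,c_{\gamma''}. \tag{3.1}
$$
*If $P\in\mathcal R$ vanishes on the flow, then $P(U)=0$ as a formal series.*

*Proof.* We recall the argument because the torus is arbitrary. Call a finite divergence-free sum $\sum c_\gamma(t)E_\gamma$ of mean zero *elementary*. Choose $0<\varepsilon<\min_{k\ne0}k^2$ with $u=O(e^{-\varepsilon t})$ in every Sobolev norm.

Suppose $u$ is elementary up to $O(e^{-\tau t})$. Then the projected nonlinearity is elementary up to $O(e^{-(\tau+\varepsilon)t})$. The Stokes equation with elementary forcing has an elementary solution, which we subtract from $u$. By Duhamel's formula, each mode of the difference with $k^2<\tau+\varepsilon$ is a constant multiple of $E_{e_k}$ up to $O(e^{-(\tau+\varepsilon)t})$. The other modes total $O(e^{-(\tau+\varepsilon/2)t})$. Induction gives the expansion of $u$.

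The equations then give expansions of $q$ and of all time derivatives. Integration over $(t,\infty)$ identifies the latter with the termwise derivatives. The remaining claims follow from uniqueness of the coefficients. ∎

Define the set of *active modes* $S=\{k\ne0:c_{e_k}\ne0\}$. Let $\Sigma$ be the additive monoid generated by the $e_k$ with $k\in S$. For $\gamma,\gamma'\in\Sigma$, write $\gamma\le\gamma'$ if $\gamma'-\gamma\in\Sigma$.

**Lemma 3.2 (Active modes).** *The series $U$ is supported in $\Sigma$. The set $S$ satisfies $S=-S$ and spans $\mathbb R^d$.*

*Proof.* If $c_\gamma\ne0$ and $D_\gamma=0$, then $\gamma=e_k$ with $k\in S$. Any other nonzero coefficient requires $N_\gamma\ne0$. Induction on $\lambda_\gamma$ gives the support. Since $u$ is real, $S=-S$.

Suppose $\xi\neq0$ is orthogonal to $S$. Then $v=\xi\cdot\nabla u$ decays faster than every exponential. Choose $t_1$ with $v(t_1)\ne0$. For $t\ge t_1$ we have $\partial_tv-\Delta v=f$ with $\|f\|_2\le Ce^{-\varepsilon t}\|\nabla v\|_2$. While $v\ne0$, the quotient $\rho=\|\nabla v\|_2^2/\|v\|_2^2$ satisfies
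$$
\rho'=-\frac{2\|(\Delta+\rho)v\|_2^2+2\langle f,(\Delta+\rho)v\rangle}{\|v\|_2^2}\le\frac{\|f\|_2^2}{2\|v\|_2^2}\le C^2e^{-2\varepsilon t}\rho .
$$
Thus $\rho$ is bounded, and $\frac d{dt}\log\|v\|_2$ is bounded below. This contradicts the decay of $v$. ∎

### 3.2 Extreme modes

**Lemma 3.3 (Extreme modes).** *There are a basis $p_1,\dots,p_d\in S$ of $\mathbb R^d$ and a point $o\in\mathbb R^d$ with the following properties.*

*(a) The polynomial $Q(k)=k^2-2o\cdot k$ is nonnegative on $S$ and vanishes there exactly at $p_1,\dots,p_d$.*

*(b) For each $p\in\{\pm p_1,\dots,\pm p_d\}$ there is $o_p$ such that $k^2-2o_p\cdot k$ is nonnegative on $S$ and vanishes there exactly at $p$.*

*(c) Given such a $p$ and $\eta\in\Sigma$, there are a finite set $\Phi\subset\Sigma$ and a constant $C$ such that, for all $m\ge0$, every $\gamma\le\eta+me_p$ equals $\gamma'+le_p$ with $\gamma'\in\Phi$ and $0\le l\le m+C$.*

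*Proof.* The Voronoi cell $\{o:2o\cdot k\le k^2\text{ for all }k\in S\}$ is a bounded polytope by Lemma 3.2. Let $o$ be a vertex. The zeros of $Q$ in $S$ contain a basis $p_1,\dots,p_d$. Any zero $k=\sum x_ip_i$ in $S$ has rational coordinates and satisfies $k^2=\sum x_ip_i^2$. Genericity gives $x_i^2=x_i$ and $x_ix_j=0$ for $i\ne j$. This proves (a).

For (b), choose $o'$ with $o'\cdot p_i=0$ and $o'\cdot p_j=1$ for $j\ne i$. Since $Q(k)\ge ck^2$ on the rest of $S$ for some $c>0$, the point $o_{p_i}=o-\epsilon o'$ works for small $\epsilon>0$. Put $o_{-p_i}=-o_{p_i}$.

The additive function $\varphi_p(\gamma)=\lambda_\gamma-2o_p\cdot k_\gamma$ vanishes at $e_p$. On the other generators it is positive and has finite sublevel sets. In (c) we have $\varphi_p(\gamma)\le\varphi_p(\eta)$ and $\lambda_\gamma\le\lambda_\eta+mp^2$, which gives the claim. ∎

We call the vectors $\pm p_i$ *extreme*, and from now on $g_{ij}=p_i\cdot p_j$. We keep the notation $\varphi_p$ and put
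$$
\varphi(\gamma)=\lambda_\gamma-2o\cdot k_\gamma=Q(k_\gamma)-D_\gamma . \tag{3.2}
$$
This function is additive and nonnegative on $\Sigma$. Consequently, the exponents below $\sum n_ie_{p_i}$ are exactly the $\sum n_i'e_{p_i}$ with $0\le n_i'\le n_i$. Among these, $D_\gamma$ vanishes only at $0$ and at the generators, so the corresponding $c_\gamma$ are constant in $t$.

For extreme $p$, the amplitude $a_p=c_{e_p}$ is a nonzero constant vector. It satisfies $a_p\cdot p=0$ and $a_{-p}=\overline{a_p}$. By (3.1), $c_{le_p}=0$ for $l\ge2$.

### 3.3 Linearized waves

For $k,b\in\mathbb C^d$, define the formal series
$$
W_{k,b}=e^{ik\cdot x-k^2t}\sum_{\gamma\in\Sigma}\big(w_\gamma(t),\pi_\gamma(t)\big)E_\gamma
$$
with polynomial coefficients by $(w_0,\pi_0)=(b,0)$ and, for $\gamma\ne0$,
$$
\Big(\frac d{dt}+D_\gamma(k)\Big)w_\gamma=-i\,\Pi_{k+k_\gamma}N'_\gamma,\qquad \pi_\gamma=-\frac{(k+k_\gamma)\cdot N'_\gamma}{(k+k_\gamma)^2}. \tag{3.3}
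$$
Here
$$
D_\gamma(k)=2k\cdot k_\gamma+D_\gamma,\qquad N'_\gamma=\sum_{\gamma'+\gamma''=\gamma}\Big[\big(c_{\gamma'}\cdot(k+k_{\gamma''})\big)w_{\gamma''}+(w_{\gamma''}\cdot k_{\gamma'})c_{\gamma'}\Big].
$$
When $k\cdot b=0$, this series solves (2.1) linearized at $U$.

We call $D_\gamma(k)$ and $(k+k_\gamma)^2$ the *denominators at* $\gamma\neq0$. A point $k$ is *regular* if no denominator vanishes there. The coefficient at $\eta$ is linear in $b$ and rational in $k$, and it involves only denominators at exponents $\gamma\le\eta$.

Fix an extreme $p$ and write $a=a_p$, $e=e_p$. Define
$$
T_\kappa w=\Pi_{\kappa+p}\big[(a\cdot\kappa)w+(p\cdot w)a\big].
$$
For $k\cdot b=0$, the recursion along the multiples of $e$ reads
$$
w_{le}=\frac{-i\,T_{k+(l-1)p}\,w_{(l-1)e}}{l\,(2k\cdot p+(l-1)p^2)},\qquad \pi_{le}=-\frac{2(a\cdot k)(p\cdot w_{(l-1)e})}{(k+lp)^2}. \tag{3.4}
$$

**Lemma 3.4 (Shear transfer).** *Work over a field of characteristic zero, with $a\cdot p=0$, $\kappa\cdot w=0$ and $(\kappa+p)^2\ne0$. Then*
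$$
p\cdot T_\kappa w=(a\cdot\kappa)\,\frac{\kappa^2-p^2}{(\kappa+p)^2}\,(p\cdot w). \tag{3.5}
$$
*If $a\cdot\kappa\ne0$ and $\kappa^2\ne p^2$, then $T_\kappa$ is injective on $\kappa^\perp$. If $d=3$, the form*
$$
J_\kappa(w)=(a\cdot\kappa)\,p^2\,(\kappa\times p)\cdot w+\big((\kappa\times p)\cdot a\big)\,\kappa^2\,(p\cdot w)
$$
*satisfies $J_{\kappa+p}(T_\kappa w)=(a\cdot\kappa)J_\kappa(w)$.*

*Proof.* The bracket defining $T_\kappa w$ has inner product $2(a\cdot\kappa)(p\cdot w)$ with $\kappa+p$. This gives (3.5). It also gives $T_\kappa w=(a\cdot\kappa)w$ when $p\cdot w=0$, and injectivity follows. For $\omega=\kappa\times p=(\kappa+p)\times p$ we have $\omega\cdot T_\kappa w=(a\cdot\kappa)(\omega\cdot w)+(p\cdot w)(\omega\cdot a)$. Substitute this and (3.5) into $J_{\kappa+p}$. ∎

## 4 Reflections, Resonances, and Aliasing Rigidity

### 4.1 Linearization of a hidden relation

Keep the flow of Section 3 and suppose that it has a hidden relation. This assumption stays in force until we reach a contradiction in Theorem 4.7.

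By Lemmas 2.1 and 3.1, some nonzero polynomial $P$ in the free variables satisfies $P(U)=0$. Choose $P$ of least degree. It is not constant, and its nonzero partial derivatives do not vanish at $U$. Its linearization
$$
\Lambda W=\sum_{z\ \mathrm{free}}\frac{\partial P}{\partial z}(U)\,z(W)
$$
is therefore a nonzero differential operator.

The coefficient of $t^jE_\eta e^{ik\cdot x-k^2t}$ in $\Lambda W_{k,b}$ has the form $R(k)\cdot b$, where $R$ is rational. We call $R$ a *row of index* $\eta$. A *null vector* at a regular point $k$ is a vector $b$ with $k\cdot b=0$ and $R(k)\cdot b=0$ for every row. Regular points are nonzero. Hence a nonzero null vector exists exactly when all *test determinants*
$$
\det\big(k,R_1(k),\dots,R_{d-1}(k)\big)
$$
vanish, where the $R_i$ range over the rows.

An irreducible variety $Y\subset\mathbb C^d$ is *annihilated* if no denominator vanishes identically on $Y$ and every test determinant does. By Baire's theorem, regular points are then dense in $Y$ in the usual topology.

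### 4.2 Reflection of annihilated waves

For an extreme $p$ and an integer $m\ge1$, put
$$
\sigma_pk=k+\Big(1-\frac{2k\cdot p}{p^2}\Big)p,\qquad H_m(p)=\{k:2k\cdot p=(1-m)p^2\}.
$$
The map $\sigma_p$ is the reflection that exchanges $0$ and $p$, and $\sigma_{-p}\sigma_pk=k-2p$. On $H_m(p)$ we have $\sigma_pk=k+mp$ and $(\sigma_pk)^2=k^2+mp^2$.

Call $k\in H_m(p)$ *good* if
$$
a_p\cdot k\ne0,\qquad (k+\kappa)^2\notin\mathbb R\ \ (\kappa\in\mathcal L),\qquad k\cdot\kappa\notin\mathbb R\ \ (\kappa\in\mathcal L\setminus\mathbb Rp).
$$
At a good point, $T^{(m)}_k=T_{k+(m-1)p}\cdots T_k$ is injective on $k^\perp$ by Lemma 3.4.

**Lemma 4.1 (Reflection).** *Let $p$ be extreme, $e=e_p$ and $\eta\in\Sigma$. For all large $m$, every good $k\in H_m(p)$ has properties (a) and (b).*

*(a) No denominator at an exponent $\gamma\le\eta$ vanishes at $k$ or at $\sigma_pk$.*

*(b) If regular points $k^\nu\to k$ have null vectors $b^\nu\to b$, then $R(\sigma_pk)\cdot T^{(m)}_kb=0$ for every row of index at most $\eta$.*

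*Consequently, if $Y$ is annihilated and, for every $m_0$, the good points of $Y\cap\bigcup_{m\ge m_0}H_m(p)$ are Zariski dense in $Y$, then $\sigma_pY$ is annihilated.*

*Proof.* We claim that $D_{me}(k)$ is the only denominator at an exponent $\gamma\le\eta+me$ that vanishes at $k$. By goodness, it suffices to consider $D_\gamma(k)$ with $k_\gamma=jp$. Here $j\in N^{-1}\mathbb Z$ for a fixed integer $N$, and
$$
D_\gamma(k)=j(j-m)p^2-\varphi_p(\gamma),\qquad 0\le\varphi_p(\gamma)\le\varphi_p(\eta).
$$
The number $|j(j-m)|$ is zero or at least $m/(2N)$. For large $m$, vanishing therefore requires $\varphi_p(\gamma)=0$ and $j(j-m)=0$. As $\gamma\ne0$, this means $\gamma=me$. Part (a) follows, because the denominators at $\gamma$ for $\sigma_pk$ are those at $\gamma+me$ for $k$.

For (b), put $\epsilon_\nu=D_{me}(k^\nu)\to0$. The coefficients of $W_{k^\nu,b^\nu}$ at exponents $\gamma\le\eta+me$ with $\gamma\not\ge me$ stay bounded. By (3.4), $\epsilon_\nu\pi_{me}\to0$ and $\epsilon_\nu w_{me}\to b'$, where $b'$ is a nonzero scalar times $T_k^{(m)}b$.

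Multiply (3.3) at $me+\gamma$ by $\epsilon_\nu$, for $0\ne\gamma\le\eta$, and let $\nu\to\infty$. The bounded coefficients disappear. What remains is (3.3) at $\gamma$ for $W_{\sigma_pk,b'}$. By induction, the rescaled coefficients converge to those of this wave. The same limit in the coefficient at $me+\gamma$ of $\Lambda W_{k^\nu,b^\nu}=0$ proves (b).

For the last statement, approach a good point of $Y$ by regular points of $Y$ with unit null vectors, and pass to a convergent subsequence. Then $T^{(m)}_kb$ is nonzero and orthogonal to $\sigma_pk$. So any given test determinant vanishes at $\sigma_pk$ once $m$ is large. These points are Zariski dense in $\sigma_pY$. ∎

### 4.3 A circle of annihilated waves

We now construct a variety to which Lemma 4.1 applies.

Draw an arrow $p_i\to p_j$ if $a_{p_i}\cdot p_j\ne0$. Every vertex has an outgoing arrow, and there are no loops. Choose a cycle of length two if one exists, and otherwise a cycle of length three. Let $p\to p'\to p''$ be consecutive vertices, with $p'$ a longest vector of the cycle. Thus $p''=p$ for a cycle of length two. Write $a,a',a''$ and $e,e',e''$ for the corresponding amplitudes and exponents. Then
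$$
a\cdot p'\ne0,\qquad a'\cdot p''\ne0,\qquad a\cdot p''=0,\qquad p\cdot p'<p'^2. \tag{4.1}
$$
Number the basis so that $p_1=p$ and $p_2=p'$. For $n\ge2$, put
$$
\beta=e''+ne',\qquad\alpha=\beta+me.
$$
In this subsection, $m$ is always such that $\bar m=m+1$ is a prime greater than $2n$. For any exponent $\gamma$ and any number $l$,
$$
D_{\gamma+le}=D_\gamma+2l\,(k_\gamma-p/2)\cdot p+l^2p^2. \tag{4.2}
$$

The number $D_\alpha$ is not zero, but genericity allows us to reduce modulo it. Let $K$ be the field generated over $\mathbb Q$ by a transcendence basis of $\mathbb C$ over $\mathbb Q(g_{ij})$. Let $\mathcal A$ be the integral closure in $\mathbb C$ of the polynomial ring $K[g_{ij}]$. By lying over and going up, there are primes $\mathfrak p\subset\mathfrak q$ of $\mathcal A$ over the primes $(D_\alpha)\subset(D_\alpha,D_\beta)$. They depend on $m$ and $n$. A rational linear form in the $g_{ij}$ lies in $\mathfrak p$ exactly when it is a rational multiple of $D_\alpha$. It lies in $\mathfrak q$ exactly when it is a rational combination of $D_\alpha$ and $D_\beta$.

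Every fixed $z\in\mathbb C\setminus\{0\}$ has two properties.

* **(U1)** For each $n$, $z$ is a unit of the local ring $\mathcal A_{\mathfrak p}$ for all large $m$.
* **(U2)** For each large $n$, $z$ is a unit of $\mathcal A_{\mathfrak q}\subset\mathcal A_{\mathfrak p}$ for all large $m$.

To see this, choose a nonzero $h\in K[g_{ij}]$ with $hz,\,h/z\in\mathcal A$. It suffices that $h$ lie outside the prime. The forms $D_\beta$ are pairwise nonproportional as $n$ varies, so only finitely many divide $h$. For fixed $n$, the forms $D_\beta$, $k_\beta\cdot p$ and $p^2$ are linearly independent. By (4.2), the forms $D_\alpha$ are then pairwise nonproportional, even modulo $D_\beta$. Only finitely many of them divide $h$, or its reduction modulo $D_\beta$ when that is nonzero.

**Lemma 4.2 (Nonzero residue).** *For each large $n$ and all large $m$, the vector $D_\alpha c_\alpha$ lies in $\mathcal A_{\mathfrak p}^d$ and is nonzero modulo $\mathfrak p$.*

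*Proof.* We first show that the following forms lie outside $\mathfrak q$:

1. $D_\gamma$ for $\gamma\le\alpha$, except when $\gamma$ is $0$, a generator, $\beta$ or $\alpha$;
2. $k_\gamma^2$ for $0\ne\gamma\le\alpha$;
3. $(p''+jp')^2-p'^2$ for $0\le j<n$, and $(k_\beta+lp)^2-p^2$ for $0\le l<m$.

*Cycle of length two.* Modulo $\mathfrak q$ we have $p'^2\ne0$, $2p\cdot p'=-(n-1)p'^2$ and $p^2=\theta p'^2$, where $\theta=n(n-1)/\bar m$. Let $\gamma=le+je'$ with $0\le l\le\bar m$ and $0\le j\le n$. Then
$$
D_\gamma/p'^2\equiv l(l-1)\theta-lj(n-1)+j(j-1),\qquad k_\gamma^2/p'^2\equiv l^2\theta-lj(n-1)+j^2 .
$$
The first number is an integer only for $l=0,1,\bar m$. Its values there are
$$
j(j-1),\qquad j(j-n),\qquad (n-j)\big(\bar m(n-1)-n-j+1\big).
$$
The last factor is positive, which proves item 1. The second number is an integer only for $l=0,\bar m$, where it equals $j^2$ and $\bar m(n-1)(n-j)+j^2$. This proves item 2.

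After division by $p'^2$, the first form in item 3 is $\theta$ plus an integer. The second is $(l_1^2-1)\theta-l_1n(n-1)+n^2$ with $l_1=l+1$. It is an integer only for $l_1=1$ and $l_1=\bar m-1$, where it equals $n$.

*Cycle of length three.* Write a form as $\sum_{i,j}X_{ij}g_{ij}$ with $X$ symmetric. Both $D_\alpha$ and $D_\beta$, and hence all rational linear forms in $\mathfrak q$, satisfy
$$
X_{33}=0,\qquad X_{11}=(m-1)X_{13},\qquad X_{22}=(n-1)X_{23},\qquad X_{12}=nX_{13}.
$$
In particular, no nonzero form in $g_{11},g_{12},g_{22}$ lies in $\mathfrak q$. This settles $\gamma=le+je'$. For $\gamma=le+je'+e''$, the condition $D_\gamma\in\mathfrak q$ gives $l(l-m)=j(j-n)=l(j-n)=0$, so $\gamma\in\{e'',\beta,\alpha\}$. All the remaining forms have $X_{33}=1$.

By (U2), we may assume that $a\cdot p'$, $a'\cdot p''$ and all nonzero coordinates of the $p_i$ and $a_{p_i}$ are units of $\mathcal A_{\mathfrak q}$. By (3.1), $c_\gamma\in\mathcal A_{\mathfrak q}^d$ whenever $\gamma\le\alpha$ and $\gamma\not\ge\beta$.

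Up to a unit, $D_\beta c_\beta$ is obtained from $a''$ by $n$ transfer maps of the mode $p'$. By item 3 and Lemma 3.4, it is nonzero modulo $\mathfrak q$. Now multiply (3.1) at $\beta+le$ by $D_\beta$. Products in which neither exponent is at least $\beta$ vanish modulo $\mathfrak q$. Since $c_{je}=0$ for $j\ge2$, we obtain for $1\le l\le m$
$$
D_{\beta+le}\,D_\beta c_{\beta+le}\equiv-i\,T_{k_\beta+(l-1)p}\big(D_\beta c_{\beta+(l-1)e}\big)\pmod{\mathfrak q}.
$$
These maps are also injective modulo $\mathfrak q$, by item 3 and because $a\cdot k_\beta=n\,a\cdot p'$. Thus $D_\alpha D_\beta c_\alpha$ lies in $\mathcal A_{\mathfrak q}^d$ and has a unit coordinate. Finally, $D_\beta$ is a unit of $\mathcal A_{\mathfrak p}$. ∎

**Lemma 4.3 (Isolated resonance).** *There is $n_0$ such that the following holds for each $n\ge n_0$, each $\eta\in\Sigma$ and all large $m$. If $\gamma\le\alpha+\eta$ and $D_\gamma\in\mathfrak p$, then $\gamma=\alpha$ or $\gamma$ lies in a finite set independent of $m$. Moreover, $\kappa^2\notin\mathfrak p$ for $\kappa\in\mathcal L\setminus\{0\}$.*

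*Proof.* The coefficient matrix of $\kappa^2$ has rank one, whereas that of $D_\alpha$ has a nonzero leading $2\times2$ minor. This proves the last claim.

Write $\gamma=\gamma'+le$ as in Lemma 3.3(c), applied to $\beta+\eta$. By (4.2), each $\gamma'$ gives at most two values of $l$ with $D_\gamma=0$. These exponents form the finite set.

Suppose that, for a fixed $\gamma'$ and infinitely many $m$, we have $\gamma\ne\alpha$ and $D_\gamma=\rho D_\alpha$ with $\rho\in\mathbb Q\setminus\{0\}$. The coefficient of $g_{22}$ shows that $\rho$ is independent of $m$. The coefficient of $g_{12}$ then gives $l=rm+s$ with fixed rational numbers $r\ne0$ and $s$. Since $0\le l\le m+C$, we have $0<r\le1$.

Put $\gamma^*=\gamma'+se$ and $v=k_\beta-p/2$. The equation $D_{\gamma^*+rme}=\rho D_{\beta+me}$ is now a polynomial identity in $m$. By (4.2) and genericity,
$$
\rho=r^2,\qquad k_{\gamma^*}=p/2+rv,\qquad D_{\gamma^*}=r^2D_\beta .
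$$
Since $\varphi(e)=\varphi(\beta)=0$, formula (3.2) gives
$$
0\le\varphi(\gamma')=\varphi(\gamma^*)=Q(p/2+rv)-r^2Q(p/2+v)=(1-r)\Big(r\,(p-2o)\cdot v-\frac{1+r}4\,p^2\Big).
$$
Here
$$
(p-2o)\cdot v=n(p\cdot p'-p'^2)+(p\cdot p''-p''^2),
$$
which is negative for $n\ge n_0$ by (4.1). Hence $r=1$. Then $\gamma^*=\beta$ and $\gamma=\alpha$, a contradiction. ∎

Let $Z=p''+\mathbb Cp+\mathbb Cp'$ and $Y=\{k\in Z:Q(k)=0\}$. Let $o^*$ be the orthogonal projection of $o$ onto the real points of $Z$. Then $2o^*\cdot p=p^2$ and $2o^*\cdot p'=p'^2$. The point $p''$ lies on $Y$, and it differs from $o^*$ because $2p''\cdot p\ne p^2$. So $Y$ is the complexification of a real circle with center $o^*$ and positive radius. In particular, $Y$ is irreducible.

**Proposition 4.4 (Resonant circle).** *Write a test determinant as $F/F_0$, with $F$ a polynomial and $F_0$ a product of denominators. Then $F$ vanishes on $Y$.*

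*Proof.* Choose $\eta$ above the indices of all the rows and denominators involved. Fix a large $n$, let $m$ be large, and put $\mathcal O=\mathcal A_{\mathfrak p}$. By (U1), $\mathcal O$ contains the coefficients of $P$, the coordinates of a basis of $\mathcal L$, and the coefficients of $c_\gamma$ for $\gamma$ in the finite set of Lemma 4.3.

If $D$ is a unit, then $d/dt+D$ is invertible on $\mathcal O[t]$. Lemma 4.3 and induction in (3.1) therefore show that $(c_\gamma,q_\gamma)$ has coefficients in $\mathcal O$ whenever $\gamma\le\alpha+\eta$ and $\gamma\not\ge\alpha$. The same is true of $q_\alpha$. Put $b=D_\alpha c_\alpha$.

For $0\ne\gamma\le\eta$ we have $D_{\alpha+\gamma}=D_\gamma(k_\alpha)+D_\alpha$. By Lemma 4.3, the denominators at $\gamma$ are thus units when evaluated at $k_\alpha$. Since $\lambda_\alpha>\lambda_\eta$, any decomposition of $\alpha+\gamma$ in $\Sigma$ has at most one summand that is at least $\alpha$.

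Multiply (3.1) at $\alpha+\gamma$ by $D_\alpha$ and reduce modulo $\mathfrak p$. Only products with such a summand survive, and they give (3.3). By induction, $D_\alpha(c_{\alpha+\gamma},q_{\alpha+\gamma})$ has coefficients in $\mathcal O$ and is congruent to the coefficient of $W_{k_\alpha,b}$ at $\gamma$, for all $\gamma\le\eta$.

Apply the same reduction to the coefficient of $P(U)=0$ at $\alpha+\gamma$. It gives $R(k_\alpha)\cdot b\equiv0$ for every row of index at most $\eta$. Also $k_\alpha\cdot b=0$, and $b\not\equiv0$ by Lemma 4.2. Hence $F(k_\alpha)\in\mathfrak p\mathcal O$. By (3.2), also $Q(k_\alpha)=D_\alpha\in\mathfrak p$.

Use coordinates $k=p''+xp+yp'$ on $Z$, so that $k_\alpha=(m,n)$. If $F$ does not vanish on $Y$, then $\mathbb C[x,y]/(F,Q)$ is finite dimensional. So $AF+BQ=f(y)$ for fixed polynomials $A$, $B$ and $f\ne0$. By (U1), applied to the coefficients of $A$ and $B$, we get $f(n)\in\mathfrak p\mathcal O$ for all large $m$. By (U1) again, $f(n)=0$. This holds for all large $n$, which is impossible. ∎

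### 4.4 From one circle to all waves

**Proposition 4.5 (All wave vectors).** *The space $\mathbb C^d$ is annihilated.*

*Proof.* Put $Y_j=Y+2jp$ for $j\in\mathbb Z$, and let $\zeta=g_{11}p_2-g_{12}p_1$. For fixed $j$ and large $m$, the circle $Y_j$ meets $H_m(\pm p)$ in two points of the form
$$
k=o^*+sp+is'\zeta,\qquad s,s'\in\mathbb R,\quad s'\ne0 .
$$
For $\kappa=\sum\kappa_ip_i\in\mathcal L$ we have $\operatorname{Im}(k\cdot\kappa)=s'\zeta\cdot\kappa$ and $\operatorname{Im}(k+\kappa)^2=2s'\zeta\cdot(o^*+\kappa)$. Moreover,
$$
\zeta\cdot\kappa=\kappa_2(g_{11}g_{22}-g_{12}^2)+\kappa_3(g_{11}g_{23}-g_{12}g_{13}),\qquad 2\zeta\cdot o^*=g_{11}g_{22}-g_{11}g_{12},
$$
where the $\kappa_3$ term is absent if $d=2$. Thus $\zeta\cdot\kappa\ne0$ unless $\kappa\in\mathbb Rp$. The monomial $g_{11}g_{12}$ shows that $\zeta\cdot(o^*+\kappa)\ne0$. By (4.1), $a_{\pm p}\cdot k$ has finitely many zeros on $Y_j$. These points are therefore good for large $m$.

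Lemma 4.1(a) and Proposition 4.4 show that $Y$ is annihilated. We have $\sigma_pY_j=Y_{-j}$ and $\sigma_{-p}Y_j=Y_{-j-1}$, so every $Y_j$ is annihilated. Their union is Zariski dense in $Z$. Hence $Z$ is annihilated, which finishes the case $d=2$.

Let $d=3$, and put $\zeta'=g_{23}p_1-g_{13}p_2$. Then
$$
\zeta'\cdot\kappa=\kappa_1(g_{11}g_{23}-g_{12}g_{13})+\kappa_2(g_{12}g_{23}-g_{13}g_{22}),
$$
which vanishes only for $\kappa\in\mathbb Rp_3$. Let $Z'$ be any plane obtained from $Z$ by the reflections $\sigma_{\pm p_3}$. It is the complexification of a real affine plane. Its direction contains $\zeta'$, is complementary to $p_3$, and is not orthogonal to $p_3$.

Consequently $a_{\pm p_3}\cdot k$ is nonconstant on $Z'$, and $Z'\cap H_m(\pm p_3)$ is a line $k^0+\tau\zeta'$ with $k^0$ real. For all but at most one $m$, goodness excludes only countably many real lines and one point of the $\tau$-plane. So Lemma 4.1 applies to each $Z'$. All the planes $Z+2jp_3$ are therefore annihilated, and their union is Zariski dense in $\mathbb C^3$. ∎

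**Proposition 4.6 (All polarizations).** *Every row $R(k)$ is parallel to $k$.*

*Proof.* For $d=2$ this restates Proposition 4.5. Let $d=3$ and suppose $k\times R(k)\not\equiv0$. Clear denominators in this vector to obtain a nonzero polynomial vector $b(k)$. By Proposition 4.5, $b(k)$ is a null vector at every regular point.

Fix any $p\in\{p_1,p_2,p_3\}$ and put $a=a_p$. Over $\mathbb C(k)$, the forms $w\mapsto p\cdot w$ and $J_{\sigma_pk}$ are a basis of the dual of $(\sigma_pk)^\perp$. On that space we can write
$$
R(\sigma_pk)\cdot w=A(k)(p\cdot w)+B(k)J_{\sigma_pk}(w),
$$
with rational functions $A$ and $B$ that are not both zero.

Each function in the definition of goodness is nonconstant on $H_m(p)$, so good points are dense there. Lemmas 4.1(b) and 3.4 give, for all large $m$,
$$
A(k)\,(p\cdot b(k))\,\Theta_m(k)+B(k)\,J_k(b(k))=0\quad\text{on }H_m(p), \tag{4.3}
$$
where
$$
\Theta_m=\prod_{l=1}^m\frac{y+(x+l-1)^2-1}{y+(x+l)^2},\qquad x=\frac{1-m}2,\qquad y=\frac{k^2}{p^2}-x^2 .
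$$
The numbers $(x+l)^2$ take at least $m/2$ distinct values. A cancellation requires $(x+l')^2-(x+l)^2=1$ for an integer $l'$. Both factors of this difference of squares are integers, which forces $x+l=0$. So $\Theta_m$ has at least $m/2-1$ distinct poles in $y$, and its degree on $H_m(p)$ tends to infinity.

The other functions in (4.3) have degrees bounded independently of $m$. Hence $A\,(p\cdot b)\equiv0$, and then $B\,J_k(b)\equiv0$. It follows that $p\cdot b\equiv0$ or $J_k(b)\equiv0$.

Let $b^{\rm top}$ be the homogeneous part of $b$ of highest degree $\delta$. The part of $J_k(b)$ of degree $\delta+3$ is $\big(k\cdot(p\times a)\big)k^2(p\cdot b^{\rm top})$, and $p\times a\ne0$. In both cases, therefore, $p\cdot b^{\rm top}=0$. This holds for $p_1,p_2,p_3$, so $b^{\rm top}=0$, a contradiction. ∎

### 4.5 Classification of aliased flows

**Theorem 4.7 (Aliasing rigidity).** *Let $d\in\{2,3\}$ and let $\mathcal L$ be generic. A flow has a hidden relation if and only if it is symmetric. On every nonsymmetric flow, the free variables are algebraically independent over $\mathbb C$ on every nonempty open set.*

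*Proof.* If $\xi\cdot\nabla u\equiv0$, then some component of $\xi\cdot\nabla u$ is a hidden relation. Indeed, a single-mode flow with $\xi\cdot k\ne0$ shows that these components do not all lie in $\mathcal I$.

Conversely, suppose that a nonsymmetric flow has a hidden relation, or more generally that its free variables are algebraically dependent. A Galilean transformation removes the mean velocity. It acts on $\mathcal R$ by an automorphism that preserves $\mathcal I$, so it preserves the existence of hidden relations. We first treat mean zero, where Section 4.1 applies under either assumption.

Write $\Lambda=\sum t^jE_\eta\Lambda_{\eta,j}$ with constant-coefficient operators $\Lambda_{\eta,j}$. Choose a nonzero one with $\lambda_\eta$ minimal. On a plane wave $(b,\pi)e^{i\kappa\cdot x-\lambda t}$ it has symbol
$$
\chi(\kappa)\cdot b+\psi(\kappa,\lambda)\,\pi .
$$
Only free variables occur. So $\chi_1$ is independent of $\kappa_1$, and $\psi$ has degree at most one in $\kappa_1$. By minimality, $\chi$ is a row. Proposition 4.6 and (2.2) give $\chi=0$. It remains to show that $\psi=0$.

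Fix an extreme $p$, with $e=e_p$ and $a=a_p$, and an integer $l\ge1$. Take $b=k^2p-(k\cdot p)k$. Then $k\cdot b=0$, so $\Lambda W_{k,b}=0$. Its coefficient at $t^jE_{\eta+le}$ is
$$
\psi(k+lp,\;k^2+lp^2)\,\pi_{le}
$$
plus terms involving exponents $\gamma\ne le$ with $\lambda_\gamma\le lp^2$.

No exponent $\gamma'$ below such a $\gamma$ has $k_{\gamma'}=lp$. Otherwise $\varphi_p(\gamma')\le0$, which gives $\gamma'=le=\gamma$. The zero set of a denominator at $\gamma'$ is therefore empty, a hyperplane with real normal, or a nontrivial real translate of the cone $(k+lp)^2=0$. None of these contains a component of that cone. So the other terms stay bounded near a general point of each component.

Put $\kappa=k+lp$. On the cone $\kappa^2=0$ we have $p\cdot b=-(\kappa\cdot p)^2$. The functions $\kappa\cdot p$, $a\cdot k$ and $(k+l'p)^2$, $0\le l'<l$, are nonconstant on each component. For $a\cdot k$ in dimension two, this uses that $a$ is a multiple of a real vector. By (3.4) and (3.5), $\kappa^2\pi_{le}$ is finite and nonzero at a general point of each component. Multiplying the coefficient above by $\kappa^2$ and passing to the cone gives
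$$
\psi\big(\kappa,\;(l^2+l)p^2-2l\,\kappa\cdot p\big)=0\qquad\text{whenever }\kappa^2=0 .
$$
As $l$ varies, the second argument takes infinitely many values. Hence the squarefree polynomial $\kappa^2$ divides $\psi$. The degree bound in $\kappa_1$ forces $\psi=0$, a contradiction.

This proves both assertions for mean zero, and the absence of hidden relations for any mean. Nonsymmetric flows of mean zero exist, for example those with small nonsymmetric data. So no nonzero polynomial in the free variables lies in $\mathcal I$. Algebraic independence for any mean follows. ∎

## 5 Design Conditions for Sparse Screening and Counterfactual Pruning

A real library $\Gamma=\{\mathcal T_1,\dots,\mathcal T_M\}\subset\mathcal R$ is *nonredundant* if it is linearly independent modulo $\mathcal I$. This condition is necessary for full rank on any flow. By Theorem 4.7, $\mathcal R/\mathcal I$ is the polynomial ring in the free variables. The condition can therefore be checked by the reduction in Lemma 2.1, before any data are collected.

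### 5.1 Windows, snapshots, and probes

**Theorem 5.1 (Full rank from one flow).** *Evaluate a nonredundant library on a nonsymmetric flow. The resulting functions are linearly independent*

*(a) on every nonempty open subset of $\mathbb T\times(t_0,\infty)$;*

*(b) on every nonempty open subset of $\mathbb T$, at each time outside a discrete subset of $(t_0,\infty)$;*

*(c) on every open time interval, at each location outside a proper analytic subset of $\mathbb T$.*

*Proof.* Part (a) follows from Theorem 4.7. For the rest, we show that $\partial_{x_2}$ and $\partial_t$ each have kernel $\mathbb C$ in the fraction field of $\mathcal R/\mathcal I$. Let $f$ be a nonconstant element.

Choose a variable in $f$ with the most $x_2$-derivatives. Its derivative is a new free variable that occurs in $\partial_{x_2}f$, so $\partial_{x_2}f\ne0$. If $f$ involves the pressure, the same argument applied to time derivatives of $q$ gives $\partial_tf\ne0$.

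Otherwise, let $s$ be the highest order of a variable in $f$, and put $\chi_i(k)=\sum_{|\mu|=s}k^\mu\,\partial f/\partial(\partial_x^\mu u_i)$. The velocity terms of order $s+2$ in $\partial_tf$ have symbol $k^2\chi(k)$. They vanish modulo incompressibility only if $\chi\parallel k$, which (2.2) excludes.

By the Wronskian criterion [18], elements of a differential field that are linearly independent over its constants have nonzero Wronskian. So the Wronskians of $\Gamma$ in $x_2$ and in $t$ lie outside $\mathcal I$. By Theorem 4.7, they evaluate to nonzero analytic functions. The first vanishes identically in $x$ only at a discrete set of times. The second vanishes identically in $t$ only for $x$ in a proper analytic subset. ∎

Parts (b) and (c) show that one flow also identifies continuous coefficients that depend on time alone or on space alone.

### 5.2 Uniform restricted eigenvalues

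**Theorem 5.2 (Uniform conditioning).** *Let $\Gamma$ be nonredundant, and let $\Omega$ be a nonempty open set with compact closure in $\mathbb T\times(0,\infty)$. Let $\mathcal K\subset H^1(\mathbb T)$ be a compact set of divergence-free initial data, none of which is constant along a direction. If $d=3$, assume that their strong solutions are global. There are $\kappa_0,C>0$ with the following property. For every datum in $\mathcal K$ and $0<\delta<1$, the design $A_{ij}=\mathcal T_j[u,q](z_i)$ at $n\ge C\log(2/\delta)$ independent uniform points $z_i\in\Omega$ satisfies*
$$
\lambda_{\min}\big(A^\top A/n\big)\ge\kappa_0
$$
*with probability at least $1-\delta$.*

*Proof.* A symmetry of the flow would pass to its initial datum by continuity. So each population Gram matrix is positive definite by Theorem 5.1(a). Continuous dependence and parabolic smoothing make the evaluated library a continuous function from $\mathcal K$ to $C(\overline\Omega)^M$. By compactness, it is uniformly bounded, and the least population eigenvalue is at least some $2\kappa_0>0$. Hoeffding's inequality and a union bound make every entry of the empirical Gram matrix accurate to $\kappa_0/M$ with the stated probability. ∎

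**Corollary 5.3 (Identified interventions).** *Let $\Gamma$ be nonredundant, and suppose that an anchor $\mathcal T_0$ satisfies $\mathcal T_0-\sum_j\beta_j^\star\mathcal T_j\in\mathcal I$. On any open window of a nonsymmetric flow, $\beta^\star$ is the only coefficient vector with zero residual. The window therefore determines every equation obtained by deleting a term. It also determines the deletion score for any prescribed initial data for which the factual and intervened problems are well posed.*

*Proof.* The difference of two exact fits is a linear relation among the $\mathcal T_j$ on the window. It is zero by Theorem 5.1(a). ∎

### 5.3 Discussion

Theorem 5.2 supplies the restricted-eigenvalue assumption of the screening-to-pruning theorem in [1], for every support. Normalizing the columns changes only the constant. The noise, beta-min and margin conditions of that theorem remain separate hypotheses.

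Uniformity depends on knowing every exceptional flow. If identifiability were known only for almost every datum, a given compact family could still contain an aliased one. The least eigenvalue would then approach zero near it.

#### 5.3.1 Limitations

Generic lattices do not include rectangular boxes, where flows of Taylor–Green type provide further exceptions. We do not classify the aliased flows on those tori.

The proof uses decay to a uniform flow, so it does not cover sustained forcing. It also does not cover solid boundaries or nonpolynomial libraries. In three dimensions it applies only after the last singular time, if there is one. The constant $\kappa_0$ comes from compactness and is not explicit.

## 6 Conclusion

On almost every flat torus, a Navier–Stokes flow without a direction of translation symmetry satisfies no polynomial PDE beyond the consequences of its own equations. One such flow gives full rank for every nonredundant polynomial library and determines every counterfactual deletion in an exactly specified model. For these equations, identifiability can be read from the initial condition and a symbolic reduction of the library.

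## Appendix A. Worked Examples: From Two Modes to Exceptional Tori

### A.1 A two-mode experiment

In two dimensions, take the initial stream function $\cos(k\cdot x)+\cos(l\cdot x)$, with $k,l\in\mathcal L$ not parallel. Under the linear Stokes equations, the velocity satisfies
$$
(\Delta+k^2)(\Delta+l^2)u=0 .
$$
A library containing $u_1$, $\Delta u_1$ and $\Delta^2u_1$ is then aliased.

Under Navier–Stokes on a generic torus, the same datum generates a nonsymmetric flow. By Theorem 5.1, every nonredundant polynomial library has full rank on it. This remains true when the datum is multiplied by any nonzero constant, however small.

### A.2 Failure on a dense set of tori

Suppose that $\mathcal L$ has a rational Gram matrix. Such lattices are dense. Reflections in hyperplanes normal to lattice vectors preserve $\mathbb Q\mathcal L$. Reflecting one vector and clearing denominators gives $d$ independent lattice vectors of a common length $\varrho$.

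For $d=2$, let $u_0$ have the stream function of Section A.1 built from these vectors. For $d=3$, let $u_0$ be a sum of real helical waves with these wave vectors, satisfying $\nabla\times u_0=\varrho u_0$. In both cases $u_0\cdot\nabla u_0$ is a gradient, so $u=e^{-\varrho^2t}u_0$ is a flow. It is not symmetric, yet it satisfies the hidden relation $\Delta u+\varrho^2u=0$. Theorem 4.7 therefore requires a condition on the lattice.
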